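# Learning the Valuations of k-demand and Matroid-demand Agents, One Digit at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demand queries are needed to learn an agent's values for $n$ items, each an integer between $0$ and $W$. For a $k$-demand agent, let $\lambda=n/k\to\infty$ and $c=\log_\lambda(W+1)$. Zhang and Conitzer placed the query complexity between $\max\{c,1\}\lambda$ and $(c+1)\lambda$, up to lower-order terms. We show that it is $(1+o(1))\lceil c\rceil\lambda$, except when $W$ is within a constant factor of a jump of this formula. This improves both of their bounds, by factors approaching 2. We then take up their question about *matroid-demand* agents. Away from the jumps, the same formula holds for every matroid whose density $\lambda$ exceeds all fixed powers of $\log n$, and for every matroid of growing density once $W$ is large enough. Our algorithms are deterministic and post nonnegative prices. For such algorithms, we show that a restriction of this kind is necessary.

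## 1. Introduction

In *preference elicitation*, a learner recovers an agent's preferences by asking questions. A seller often has only one kind of question available: she posts prices and watches what the agent buys. Such an experiment is called a *demand query*.

An additive agent decides on each item separately, so one binary search per item, all run at once, finds his values. A *$k$-demand* agent buys at most $k$ items. When he passes over an item, it may be too expensive, or it may have been crowded out by better deals. For a *matroid-demand* agent, the bundles he can use are the independent sets of a matroid. He might have quotas on nested categories of goods, or be buying network links and have no use for cycles. In that case a few purchases in one part of the market can crowd out all of another part.

Zhang & Conitzer (2020) learn the values of a $k$-demand agent with

$$(1+o(1))\left(\frac{n\log W}{k\log(n/k)}+\frac nk\right)+O(\log W) \tag{1}$$

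queries. They also show that each of the first two terms is necessary. This determines the asymptotic complexity when one term dominates. When $W$ is polynomial in $n/k$, however, the terms are comparable, and it leaves open whether the truth is their sum or their maximum. We show that in general it is neither. We also extend the answer to matroid-demand agents, whom they propose as the main direction for further work.

### 1.1. Our Results

For a matroid with rank function $\rho$, define

$$\lambda=\max_{X\neq\emptyset}\frac{|X|}{\rho(X)},\qquad N=W+1,\qquad c=\log_\lambda N .$$

We call $\lambda$ the *density*. For a $k$-demand agent it equals $n/k$. Let $Q$ be the optimal worst-case number of queries of a deterministic learner.

In Section 2 we show that for $k$-demand agents, and any $1/\lambda<\varepsilon<1$,

$$(1-\varepsilon)\,\lambda\,\lceil\log_{6\lambda/\varepsilon}N\rceil\ \le\ Q\ \le\ (1+\varepsilon)\,\lambda\,\lceil\log_{\varepsilon\lambda}N\rceil . \tag{2}$$

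The lower bound holds for every matroid, and it extends to randomized learners. For fixed non-integer $c$ and $\lambda\to\infty$, the bounds on $Q/\lambda$ compare as follows.

| | Lower bound | Upper bound |
|---|---|---|
| Zhang & Conitzer (2020) | $\max\{c,1\}$ | $c+1$ |
| This paper | $\lceil c\rceil$ | $\lceil c\rceil$ |

In Section 3 we prove our main result, an algorithm for an arbitrary known matroid. It achieves the upper bound in (2) with the base $\varepsilon\lambda$ replaced by $\Omega(\varepsilon^6\lambda/(\log n\log\lambda)^2)$. Consequently, the last row of the table holds for all matroids with $\log n=\lambda^{o(1)}$. For example, if the agent buys forests in the complete graph on $t$ vertices and $W=\lfloor t^{3/2}\rfloor$, then $(1+o(1))t$ queries are necessary and sufficient.

We complement this with two results on matroids of lower density. If $\lambda\to\infty$ and $c/\log n\to\infty$, then $Q=(1+o(1))\lceil c\rceil\lambda$ with no further condition. On the other hand, when $\lambda$ is polynomially smaller than $\log n$, deterministic learners with nonnegative prices may need $\Omega(\log\lambda)$ times as many queries as the formula predicts.

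### 1.2. Related Work

The connection between elicitation and query learning goes back to Blum et al. (2004) and Lahaie & Parkes (2004). The closest work to ours is that of Zhang & Conitzer (2020), whose model we use. To our knowledge, their bounds are the best published for it. Goldberg et al. (2020) learn strong substitutes demand from demand queries. Their bounds are in terms of the length of a bid list, and do not address the constants studied here. For matroids, the natural baseline is to split the items into $\lceil\lambda\rceil$ independent sets (Edmonds, 1965a) and binary search each set in turn. This takes $\lceil\lambda\rceil\lceil\log_2N\rceil$ queries, on which we gain a factor of up to $\log_2\lambda$.

The unit-demand problem also arises in recovering the logits of a language model from biased argmax queries. Morris et al. (2023) use one binary search per coordinate, and Carlini et al. (2024) search many coordinates at once.

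Several of our tools come from elsewhere. Algorithm 1 runs a descending auction on each digit. Our lower bound applies the counting argument from the egg-drop puzzle (see Boardman, 2004) to one item at a time. The main algorithm uses the principal partition of a matroid (see Fujishige, 2009). Its exponential potential is in the spirit of fractional packing (Plotkin et al., 1995) and greedy tree and base packing (Thorup, 2007; de Vos & Grilnberger, 2025). Feldman et al. (2016) use a chain of sets to protect elements from being spanned. In those algorithms the designer selects the independent sets, whereas here the agent selects them according to values we do not know.

## 2. Active Preference Elicitation

We state the model for general matroids. The seller knows a loopless matroid $M$ on $[n]$ and an integer $W\ge1$. The buyer has hidden values $v_i\in\{0,\dots,W\}$. A query is a price vector $p\in(\mathbb R\cup\{\infty\})^n$, and an item is *offered* if its price is finite. The *surplus* of item $i$ is $s_i=v_i-p_i$. The buyer returns an independent set of maximum total surplus, and the seller must determine $v$. A $k$-demand buyer corresponds to the uniform matroid of rank $k$.

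Ties are broken by a fixed order on bundles. Only our lower bounds use this assumption. A set $X$ *spans* $i$ if $\rho(X\cup\{i\})=\rho(X)$. Logarithms are binary unless a base is shown.

**Lemma 1.** *Let $S$ be the response to a query $p$.*

*(a) Every $i\in S$ has $s_i\ge0$. Every item $i$ with $s_i>0$ is spanned by $\{f\in S:s_f\ge s_i\}$.*

*(b) The response remains $S$ if values inside $S$ are raised and values outside $S$ are lowered.*

*(c) If only $v_i$ varies, the response is determined by whether it contains $i$.*

*Proof.* For (a), an item with negative surplus could be dropped. Suppose $i\notin S$ and $s_i>0$. Then $S\cup\{i\}$ contains a circuit, since otherwise $i$ could be added. Any other item $f$ of this circuit could be exchanged for $i$, so $s_f\ge s_i$. For (b), the advantage of $S$ over any other bundle does not decrease. For (c), changing $v_i$ affects neither the ranking of the bundles that contain $i$ nor the ranking of those that do not. $\square$

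### 2.1. The Descending Digit Search Algorithm

Algorithm 1 learns the values of a $k$-demand buyer in base $B$, with one phase per digit. It tries the possible digits from largest to smallest, and withdraws an item as soon as it is bought. A query that sells $k$ items reveals $k$ digits. Any other query rules out the current digit for all remaining items.

**Algorithm 1** Descending Digit Search

1. Let $d=\lceil\log_BN\rceil$, and let $a_i=0$ for all $i$.
2. For $\Delta=B^{d-1},\dots,B,1$, let $A=[n]$ and perform Step 3.
3. For $x=B-1,\dots,1$, repeat the following until a response has fewer than $k$ items:
   - Offer only the items of $A$, at prices $a_i+x\Delta-\frac12$.
   - For each item $i$ bought, add $x\Delta$ to $a_i$ and remove $i$ from $A$.
4. Output $(a_i)_i$.

**Theorem 1.** *For every integer $B\ge2$, Algorithm 1 learns the values of a $k$-demand buyer with at most*

$$\left(\lfloor n/k\rfloor+B-1\right)\lceil\log_BN\rceil$$

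*queries.*

Taking $B=\lceil\varepsilon\lambda\rceil$ gives the upper bound in (2). The theorem also implies (1): take $B=\lceil\lambda/\log\lambda\rceil$ when $\lambda\to\infty$, and $B=2$ when $\lambda$ is bounded.

*Proof of Theorem 1.* We begin with correctness. Suppose that $a_i\le v_i<a_i+B\Delta$ for all $i$ at the start of a phase, as is true initially. While digit $x$ is tested, we maintain $v_i<a_i+(x+1)\Delta$ for all $i\in A$. An item that is bought has $v_i\ge a_i+x\Delta$. If fewer than $k$ items are bought, every remaining item has $v_i<a_i+x\Delta$, so we may move to the next digit. The phase therefore ends with $a_i\le v_i<a_i+\Delta$ for all $i$. After the last phase, $a_i=v_i$.

In a phase, each item is bought at most once, so at most $\lfloor n/k\rfloor$ queries sell $k$ items. Exactly $B-1$ queries sell fewer. $\square$

### 2.2. Matching Lower Bounds

Algorithm 1 pays for a whole phase even when the leading digit carries only a fraction of a digit's worth of information. We show that this cannot be avoided. Almost every item must be bought about $\log_\lambda N$ times, and the number of times it is bought is an integer.

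**Proposition 1.** *The following hold for every matroid of density $\lambda$, every $\varepsilon\in(0,1)$ and every $\pi\in(0,1]$.*

- *Suppose $N\ge1/(\varepsilon\pi)$. If a randomized algorithm makes at most $T$ queries and recovers a uniformly random $v$ with probability at least $\pi$, then*
$$T\ge(1-\varepsilon)\lambda\lceil\log_{6\lambda/(\varepsilon\pi)}N\rceil .$$
- *For all $N\ge2$, we have $Q\ge(1-\varepsilon)\lambda\lceil\log_{6\lambda/\varepsilon}N\rceil$.*

*Proof.* For the first part, fix the random bits so that the algorithm is correct on a set $G$ of at least $\pi N^n$ vectors. Pad every execution to $T$ queries. Let

$$b=\frac{6\lambda}{\varepsilon\pi},\qquad r=\lceil\log_bN\rceil,\qquad K=\sum_{j<r}\binom Tj .$$

Fix an item $i$ and the values of all other items. Consider the string in $\{0,1\}^T$ that records when $i$ is bought. By Lemma 1(c) and induction on the queries, this string determines the whole execution, including the output. So at most one choice of $v_i$ with a given string lies in $G$. It follows that $i$ is bought fewer than $r$ times on at most $KN^{n-1}$ vectors of $G$.

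On average over $G$, each item is therefore bought at least $r(1-K/(\pi N))$ times. Choose a nonempty $X$ with $|X|=\lambda\rho(X)$. A query sells at most $\rho(X)$ items of $X$, so

$$T\ge\lambda r\left(1-\frac K{\pi N}\right).$$

We may assume $T<\lambda r$, and it suffices to show $K\le\varepsilon\pi N$. If $r=1$, then $K=1$ and this is the hypothesis. If $r\ge2$, then $T\le2\lambda(r-1)$. With $y=1/(2\lambda)$, and using $b^{r-1}<N$,

$$K\le y^{-(r-1)}(1+y)^T\le(2e\lambda)^{r-1}\le(\varepsilon\pi b)^{r-1}\le\varepsilon\pi N .$$

The second part follows by taking $\pi=1$, unless $N<1/\varepsilon$. In that case the ceiling is 1. When all values equal $W$, every item must be bought at least once, since otherwise lowering its value would not change the execution, by Lemma 1(b). Hence $Q\ge|X|/\rho(X)=\lambda$. $\square$

**Corollary 1.** *Consider $k$-demand instances with $\lambda\to\infty$, such that $|\log(N/\lambda^r)|\to\infty$ for every fixed integer $r\ge1$. Then $Q=(1+o(1))\lceil c\rceil\lambda$.*

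*Proof.* Fix $\varepsilon$. By passing to subsequences, we may assume that $\lceil c\rceil$ tends to infinity or is a constant $r$. In the first case, both ceilings in (2) are $(1+o(1))c$. In the second, $N/\lambda^r\to0$, and $N/\lambda^{r-1}\to\infty$ if $r\ge2$. Both ceilings then eventually equal $r$. Now let $\varepsilon\to0$. $\square$

If also $W\to\infty$, the first part of Proposition 1 gives the same asymptotics for randomized learners with any constant success probability.

## 3. Matroid-demand Agents

For a $k$-demand buyer, a query either uses his full capacity or tells us something about every offered item. This fails for general matroids. Purchases elsewhere may span a small dense set in query after query, and that set then still needs about $\lambda$ queries per digit. We must make progress on all dense sets at the same time.

We use the following classical result.

**Theorem 2** (Edmonds, 1965a; 1965b)**.** *Consider a matroid on $E$ with rank function $\rho$, and an integer $t\ge1$. The set $E$ can be partitioned into $t$ independent sets if and only if $|X|\le t\rho(X)$ for all $X\subseteq E$. It contains $t$ disjoint bases if and only if $|E\setminus X|\ge t(\rho(E)-\rho(X))$ for all $X\subseteq E$.*

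### 3.1. The Prioritized Digit Search Algorithm

Fix positive integers $\mu$ and $L$ with $L\mu\ge\lambda$. For a set $A$ of unfinished items and an integer $j\ge0$, let

$$g_j(X)=|X|-j\mu\rho(X),\qquad h_j(A)=\max_{X\subseteq A}g_j(X).$$

The nonnegative integer $h_j(A)$ measures how far $A$ is from having density at most $j\mu$. Note that $h_0(A)=|A|$, and $h_j(A)=0$ for $j\ge L$. The next lemma tells us which items to offer.

**Lemma 2.** *For every $A$ there are sets $A\supseteq O_1\supseteq\dots\supseteq O_L$, each a union of $\mu$ independent sets, with the following property. If $\delta\ge0$, $D\subseteq O_1$, and $|D\cap O_j|\ge\delta|O_j|$ for all $j$, then for $1\le j\le L$,*

$$h_{j-1}(A\setminus D)\le h_{j-1}(A)-\delta\big(h_j(A)-h_{j+1}(A)\big).$$

*Proof.* We first construct sets $F_1\supseteq\dots\supseteq F_{L+1}=\emptyset$ such that $F_j$ maximizes $g_j$ over subsets of $A$. Given $Y=F_{j+1}$, let $X$ be any maximizer of $g_j$. By submodularity and monotonicity of $\rho$,

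$$g_j(X\cup Y)-g_j(X)\ge g_j(Y)-g_j(X\cap Y)\ge g_{j+1}(Y)-g_{j+1}(X\cap Y)\ge0 .$$

So we can take $F_j=X\cup Y$.

For $F_{j+1}\subseteq Z\subseteq F_j$, the inequality $g_j(F_j)\ge g_j(Z)$ reads

$$|F_j\setminus Z|\ge j\mu\big(\rho(F_j)-\rho(Z)\big).$$

By Theorem 2, the minor $(M|F_j)/F_{j+1}$ has disjoint, possibly empty, bases $P_{j,1},\dots,P_{j,j\mu}$. The sets

$$I_{j,t}=\bigcup_{l=j}^{L}P_{l,t},\qquad 1\le t\le j\mu,$$

are then disjoint bases of $F_j$. Let $O_j=\bigcup_{t\le\mu}I_{j,t}$. We have $O_j=O_1\cap F_j$, and

$$|O_j|=\mu\rho(F_j)=g_j(F_j)-g_{j+1}(F_j)\ge h_j(A)-h_{j+1}(A). \tag{3}$$

Now let $X$ maximize $g_{j-1}$ over subsets of $A\setminus D$. The $(j-1)\mu$ bases $I_{j,t}$ with $t>\mu$ avoid $O_1$, and hence $D$. Each has at least $\rho(X\cup F_j)-\rho(X)$ items outside $X$. Therefore

$$|X\cup F_j|\ge|X|+|D\cap O_j|+(j-1)\mu\big(\rho(X\cup F_j)-\rho(X)\big).$$

This gives

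$$h_{j-1}(A)\ge g_{j-1}(X\cup F_j)\ge h_{j-1}(A\setminus D)+\delta|O_j|,$$

and (3) finishes the proof. $\square$

Algorithm 2 again learns one digit per phase. It keeps an upper bound $u_i$ on each value, and offers item $i$ at a small discount from $u_i$. Items deeper in the chain of Lemma 2 get larger discounts. As a result, if an item is neither bought nor spanned by purchases at least as deep as itself, we can lower its upper bound.

Given $\varepsilon$, we use the following parameters, which we have not optimized:

$$q=\lceil12/\varepsilon\rceil,\qquad J=q\lceil2\log n\rceil,\qquad L=2qJ\lceil\log\lambda\rceil,\qquad R=\left\lceil \frac{L(q+1)^3}{q^2}\right\rceil,$$

$$m=\left\lceil\frac\lambda{q^2L}\right\rceil,\qquad\mu=q^2m,\qquad B=\left\lceil\frac\lambda{q^2L(L+1)}\right\rceil .$$

**Algorithm 2** Prioritized Digit Search

1. Let $d=\lceil\log_BN\rceil$, and let $u_i=B^d-1$ for all $i$.
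2. For $\Delta=B^{d-1},\dots,B,1$, run a *phase* consisting of Steps 3–5.
3. Let $\sigma=\Delta/(L+1)$ and $A=\{i:u_i\ge\Delta\}$.
4. Run $R$ *epochs*. At the start of each, compute the sets $O_j$ of Lemma 2 for the current $A$. For $i\in O_1$, let $j(i)=\max\{j:i\in O_j\}$. Then repeat the following $(q+1)m$ times:
   - Offer only the items of $O_1\cap A$, at prices $u_i-j(i)\sigma$. Let $S$ be the response.
   - Lower $u_i$ by $\sigma$ for each offered $i$ that is not spanned by $S\cap O_{j(i)}$.
   - Remove $i$ from $A$ if $i\in S$, or $u_i<\Delta$, or $u_i$ has been lowered $(B-1)(L+1)$ times in this phase.
5. For each $i\in A$, split the nonnegative integers in $(u_i-B\Delta,u_i]$ into at most $B$ blocks, each of at most $\Delta$ consecutive integers. Partition $A$ into as few independent sets as possible. Offering one set at a time, binary search in parallel for the blocks containing the values, using half-integer prices. Set $u_i$ to the largest integer in the block found.
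6. Output $(\lfloor u_i\rfloor)_i$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in(0,1)$, let $M$ have density $\lambda\ge2$, and suppose that*

$$b=\frac{\varepsilon^6\lambda}{C(\log n\log\lambda)^2}>1 .$$

*Then Algorithm 2 learns the buyer's values, using nonnegative prices and at most $(1+\varepsilon)\lambda\lceil\log_bN\rceil$ queries.*

Given an independence oracle for $M$, the algorithm runs in time polynomial in $n$ and $\log N$. Its only nontrivial subroutines are submodular minimization and matroid union (see Schrijver, 2003).

*Proof of Theorem 3.* Choose $C$ so that $q^2L(L+1)\le C\varepsilon^{-6}(\log n\log\lambda)^2$ always holds. Then $b>1$ implies $n\ge\lambda>q^2L(L+1)$. Writing $z=1+1/q$, we obtain

$$\max\{2,b\}\le B\le\lambda,\qquad(B-1)(L+1)\le m,\qquad\lambda\le L\mu\le\lambda+q^2L\le z\lambda. \tag{4}$$

*Correctness.* Suppose a phase starts with $u_i-B\Delta<v_i\le u_i$ for all $i$, as the first one does. We show that it ends with

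$$u_i-\Delta<v_i\le u_i. \tag{5}$$

We first check that $v_i\le u_i$ is preserved. While it holds, each offered item $f$ has surplus at most $j(f)\sigma$. Suppose an offered item $i$ has $s_i>(j(i)-1)\sigma$. By Lemma 1(a), it is spanned by bought items whose surplus also exceeds $(j(i)-1)\sigma$, and these all lie in $O_{j(i)}$. So whenever $u_i$ is lowered, we have $s_i\le(j(i)-1)\sigma$. This says that $v_i\le u_i-\sigma$ before the update, as required.

Each of the three rules for removal from $A$ guarantees (5):

- If $i$ is bought, then $v_i\ge u_i-L\sigma>u_i-\Delta$.
- If $u_i<\Delta$, then $v_i\ge0>u_i-\Delta$. This also covers the items left out in Step 3.
- If $u_i$ has been lowered $(B-1)(L+1)$ times, it has dropped by $(B-1)\Delta$ since the phase began.

In Step 5 the offered set is independent, so an item is bought exactly when its value exceeds its price. The binary searches thus establish (5) for the remaining items. After the last phase, $v_i=\lfloor u_i\rfloor$. Prices in Step 4 are positive because $u_i\ge\Delta$ on $A$, and prices in Step 5 lie between nonnegative integers.

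*Progress in one epoch.* Let $D$ be the set of items removed from $A$ during an epoch, so that $D\subseteq O_1$. Fix $j$. An item of $O_j\setminus D$ is offered in all $(q+1)m$ queries of the epoch, and by (4) its upper bound is lowered fewer than $m$ times. So it is spanned by $S\cap O_j$ in at least $qm$ of these queries.

On the other hand, $O_j$ is a union of $\mu$ independent sets, so $S\cap O_j$ spans at most $\mu|S\cap O_j|$ of its items. Over the queries of the epoch, the sets $S\cap O_j$ are disjoint subsets of $D\cap O_j$. Counting in these two ways gives

$$qm\,|O_j\setminus D|\le\mu\,|D\cap O_j| .$$

Since $\mu=q^2m$, we get $|D\cap O_j|\ge|O_j|/(q+1)$. Lemma 2 therefore applies with $\delta=1/(q+1)$.

*The potential.* Define

$$\Psi(A)=\sum_{j=0}^{L-1}z^jh_j(A).$$

Let $A$ be the set at the start of an epoch, and write $h_j=h_j(A)$. By Lemma 2, and because $h_j=0$ for $j\ge L$ and $h_0\le n$,

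$$\begin{aligned}\Psi(A)-\Psi(A\setminus D)&\ge\delta\sum_{j=1}^Lz^{j-1}(h_j-h_{j+1})\\&=\delta\Big(h_1+(z-1)\sum_{j\ge2}z^{j-2}h_j\Big)\\&\ge\frac{\delta(z-1)}{z^2}\big(\Psi(A)-n\big).\end{aligned}$$

With $\kappa=\delta(z-1)/z^2=q/(q+1)^3$, this says

$$\Psi(A\setminus D)-n\le(1-\kappa)\big(\Psi(A)-n\big).$$

At the start of the phase, $\Psi\le nz^L/(z-1)\le nq\,e^{L/q}$. Since $R\kappa\ge L/q$, after $R$ epochs we have

$$\Psi\le(q+1)n<n^2\le z^J,$$

where the last inequality uses $z^q\ge2$. As $h_J$ is a nonnegative integer, it must now be $0$. By Theorem 2, Step 5 uses at most $J\mu$ independent sets.

*The total.* In each phase, Step 4 makes $R(q+1)m\le z^4L\mu+\mu$ queries, and Step 5 makes at most $J\mu\lceil\log B\rceil\le L\mu/(2q)$. Using $L\ge2q$ and (4), a phase takes at most

$$(z^4+1/q)L\mu\le z^6\lambda\le e^{\varepsilon/2}\lambda\le(1+\varepsilon)\lambda$$

queries. There are $\lceil\log_BN\rceil\le\lceil\log_bN\rceil$ phases. $\square$

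**Corollary 2.** *Consider matroid-demand instances with $\lambda\to\infty$.*

- *Suppose $\log n=\lambda^{o(1)}$, and $c$ either tends to infinity or stays bounded away from the positive integers. Then $Q=(1+o(1))\lceil c\rceil\lambda$.*
- *Suppose $\lambda\ge(\log n)^{2+\eta}$ for a fixed $\eta>0$. Then $Q=\Theta(\lceil c\rceil\lambda)$ for all $W$.*

*Proof.* Fix $\varepsilon$, and compare Theorem 3 with Proposition 1. In the first case both logarithms have base $\lambda^{1+o(1)}$, so both ceilings are $(1+o(1))\lceil c\rceil$, and we let $\varepsilon\to0$. In the second case both bases are $\lambda^{\Theta(1)}$. $\square$

### 3.2. Matroids of Low Density

Theorem 3 requires the density to be at least polylogarithmic in $n$. When $W$ is large, this requirement can be dropped. The following bound comes from an adaptation of the biased binary search of Zhang & Conitzer (2020), with a different update rule and potential. Both proofs for this subsection are in the appendix.

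**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is a $\lambda_0$ such that, for every matroid of density $\lambda\ge\lambda_0$, a deterministic algorithm with nonnegative prices learns the values with at most*

$$\frac\lambda{1-\varepsilon}\left(\log_\lambda W+\frac{\ln n}\varepsilon\right)+1$$

*queries.*

Together with Proposition 1, this gives $Q=(1+o(1))\lceil c\rceil\lambda$ whenever $\lambda\to\infty$ and $c/\log n\to\infty$.

It is natural to ask whether the dependence on $n$ can be removed altogether. For the class of algorithms used in this paper, it cannot.

**Proposition 3.** *Fix $\eta\in(0,1)$, let $\lambda$ be a sufficiently large integer, and let $W=\lceil\lambda^{1+\eta}\rceil$. There is a matroid of density $\lambda$, with $\log n=\lambda^{1+\eta+o(1)}$, for which every deterministic algorithm with nonnegative prices needs at least $\frac\eta8\lambda\log\lambda$ queries.*

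Here $\lceil c\rceil\lambda=2\lambda$, yet searching one independent set at a time is optimal up to a constant factor among such algorithms.

## 4. Future Directions

For $k$-demand agents with $W=\Theta(\lambda^r)$ and a fixed integer $r\ge1$, we only place $Q/\lambda$ between $r-o(1)$ and $r+1+o(1)$. The shape of this transition remains open, as does the leading constant when $n/k$ is bounded. For matroids, we do not know whether randomization or negative prices can remove the density condition in Corollary 2. One may also consider a seller who does not know the matroid.

## A. Omitted Proofs

*Proof of Proposition 2.* Let $\alpha=(1-\varepsilon)(\ln\lambda)/\lambda$ and $\gamma=\varepsilon/\ln\lambda$. As $\lambda\to\infty$,

$$1-\alpha^\gamma\to1-e^{-\varepsilon}>\varepsilon(1-\varepsilon)=\alpha\gamma\lambda .$$

So for $\lambda\ge\lambda_0$ we have $\alpha,\gamma\in(0,1)$ and $1-\alpha^\gamma\ge\alpha\gamma\lambda$.

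The algorithm maintains intervals $[u_i-\ell_i,u_i]\subseteq[0,W]$ containing $v_i$, starting from $[0,W]$. It posts prices $p_i=u_i-\alpha\ell_i\ge0$, so that $s_i\le\alpha\ell_i$. Given the response $S$, write $S_x=\{f\in S:\ell_f\ge x\}$. Let $\beta_i$ be the largest $x$ such that $S_x$ spans $i$, or $0$ if $S$ does not span $i$. For $i\in S$, independence gives $\beta_i=\ell_i$. The updates are as follows.

- If $i\in S$, then $v_i\ge p_i$, and we replace $\ell_i$ by $\alpha\ell_i$.
- If $i\notin S$, then $s_i\le\alpha\beta_i$. Indeed, if $s_i>0$, then $S_{s_i/\alpha}$ spans $i$ by Lemma 1(a). We therefore lower both $u_i$ and $\ell_i$ by $\alpha\max\{\ell_i-\beta_i,0\}$.

For $i\notin S$ with $\beta_i\le\ell_i$, the new length $\ell_i'$ satisfies

$$(\ell_i')^\gamma\le\ell_i^\gamma\big(1-\alpha\gamma(1-\beta_i/\ell_i)\big)\le\ell_i^\gamma-\alpha\gamma(\ell_i^\gamma-\beta_i^\gamma).$$

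Here we used $(1-x)^\gamma\le1-\gamma x$ and $x\le x^\gamma$ on $[0,1]$. The outer inequality is trivial if $\beta_i>\ell_i$.

Let $\Phi=\sum_i\ell_i^\gamma$ and $\Phi_S=\sum_{i\in S}\ell_i^\gamma$. For every $x>0$, the set $S_x$ spans at most $\lambda|S_x|$ items. Integrating against $\gamma x^{\gamma-1}dx$ gives $\sum_i\beta_i^\gamma\le\lambda\Phi_S$. Each query therefore decreases $\Phi$ by at least

$$(1-\alpha^\gamma)\Phi_S+\alpha\gamma(\Phi-\lambda\Phi_S)\ge\alpha\gamma\Phi .$$

Initially $\Phi=nW^\gamma$. After $\lfloor\ln(nW^\gamma)/(\alpha\gamma)\rfloor+1$ queries we have $\Phi<1$, so each interval contains only one integer. Substituting $\alpha$ and $\gamma$ gives the stated bound. $\square$

*Proof of Proposition 3.* Let $T=\lfloor\frac\eta8\lambda\log\lambda\rfloor$ and $H=W\lceil\log\lambda\rceil$. The items form levels $E_1,\dots,E_H$ with $|E_j|=\lambda2^{j-1}$, so $n=\lambda(2^H-1)$. A set is independent if, for every $j$, it has at most $2^j-1$ items in $E_1\cup\dots\cup E_j$.

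This is a laminar matroid. Its ground set splits into $\lambda$ bases, each with $2^{j-1}$ items from every $E_j$, so its density is $\lambda$. Any $2^j-1$ items of $E_j$ span $E_1\cup\dots\cup E_j$.

An adversary keeps integer intervals $[l_i,u_i]$, initially $[0,W]$, such that every integer vector in their product is consistent with all answers so far. Given prices $p\ge0$, it picks a vector $w$ in the product and returns the response $S$ of a buyer with values $w$. It then sets $l_i=w_i$ for $i\in S$, and $u_i=w_i$ for $i\notin S$. By Lemma 1(b), this preserves consistency.

To choose $w$, call the $2^j-1$ items of $E_j$ with the largest $u_i-p_i$ the *leaders* of level $j$. Let $t_j\ge-\infty$ be the smallest $u_i-p_i$ among them. Set

$$\theta_{H+1}=0,\qquad \theta_j=\max\{\theta_{j+1},\lfloor t_j\rfloor\},$$

and call level $j$ *critical* if $\theta_j>\theta_{j+1}$. Since prices are nonnegative, $\theta_1\le W$. So at most $W$ levels are critical. Let

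$$w_i=\begin{cases}u_i,&\text{if } i\text{ is a leader of a critical level},\\ \lfloor(l_i+u_i)/2\rfloor,&\text{if } i\text{ is any other leader},\\ \max\{l_i,u_i-1\},&\text{otherwise}.\end{cases}$$

We claim that a non-leader $i\in E_j$ with $l_i<u_i$ is not bought. Its surplus under $w$ is less than $\theta_j$. If $\theta_j=0$, this proves the claim. Otherwise, some critical level $j'\ge j$ has $\theta_{j'}=\theta_j$. The leaders of that level have surplus at least $\theta_j>0$, and they span $i$. By Lemma 1(a), the bought items of surplus at least $\theta_j$ span these leaders, and hence span $i$. Since $S$ is independent, $i\notin S$.

Thus in each query, a non-leader loses at most one possible value, and a leader of a non-critical level keeps at least half of its possible values.

After $T$ queries, pick a uniformly random level and then a uniformly random item in it. In any one query, this item was a leader with probability less than $2/\lambda$. By Markov's inequality, it was a leader more than $4T/\lambda$ times with probability less than $1/2$. The probability that it was ever a leader of a critical level is less than $2WT/(H\lambda)\le1/2$.

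Some item avoids both events. The number of values still possible for it is at least

$$N2^{-4T/\lambda}-T\ge\lambda^{1+\eta/2}-T>1$$

for large $\lambda$. So $T$ queries do not determine the values. $\square$
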